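\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\restr}{\upharpoonright}
\newcommand{\FS}{\le_{FS}}
\newcommand{\calC}{\mathcal{C}}

\title{The Range of Finite-state Reductions from Normal Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ku\v{c}era--G\'acs theorem fails for finite-state reductions, because the output of a finite-state transducer on a normal sequence must have limiting frequencies \cite{CO,NST}. This paper determines which sequences \emph{are} finite-state reducible to a normal sequence.

Let $T$ be a deterministic finite-state transducer, and let $\alpha_T$ be the distribution of its output on a uniformly random input. We prove that an infinite sequence $X$ is the output of $T$ on some normal sequence if and only if $-\frac1n\log\alpha_T(X\restr n)$ converges to the finite-state dimension of $X$, measured in bits per symbol.

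It follows that $X$ is finite-state reducible to a normal sequence exactly when some tail of $X$ obeys both the ergodic theorem and the Shannon--McMillan--Breiman theorem for a rational hidden Markov measure. For these sequences we obtain a finite-state analogue of Doty's theorem: the infimum of the oracle use rates, in bits, over normal oracles is the finite-state dimension.

We also show that block frequencies do not determine reducibility, even for sequences all of whose finite-state images have limiting block frequencies. Finally, we give a decidable characterization of the rational hidden Markov measures for which every sequence in the support with the correct frequencies is reducible.
\end{abstract}

\section{Introduction}

A random sequence passes every effective test for structure, and yet it can carry an arbitrary message. Ku\v{c}era \cite{Kucera} and G\'acs \cite{Gacs} proved that each infinite sequence $X$ is computed by some Martin-L\"of random oracle. Doty \cite{Doty} showed that the best rate at which the oracle can be consumed is the constructive dimension of $X$.

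Each of these notions has a counterpart for finite automata. Randomness becomes normality \cite{SS}, constructive dimension becomes finite-state dimension \cite{DLLM}, and reductions are computed by finite-state transducers. Nandakumar, Akhil S and Tiwari \cite{NST} showed that the Ku\v{c}era--G\'acs theorem does not survive this translation: the letters of a sequence that is finite-state reducible to a normal sequence must have limiting frequencies. In earlier work on the preservation of normality, Carton and Orduna \cite{CO} showed that, for a strongly connected transducer, the frequencies of all blocks in the output are given by a rational weighted automaton.

These are necessary conditions, and they leave a natural question: \emph{which sequences are finite-state reducible to a normal sequence, and how much of the oracle do they need?} We have not found this question in the literature. In this work we answer both parts.

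For Martin-L\"of randomness, the range of a fixed reduction is described by the ``no randomness from nothing'' theorem, attributed to Shen (see \cite{BP}). It says that a sequence which is random for the output distribution of an almost everywhere defined computable map has a random preimage. Rute \cite{Rute} proved that this principle holds for computable randomness and fails for Schnorr randomness. For normality, the obvious version would say that a sequence with the correct block frequencies, and no block of probability zero, has a normal preimage. We show that this is false, and we identify the missing condition.

In ergodic theory this is a problem of lifting generic points. Downarowicz and Weiss \cite{DW}, extending a theorem of Kamae, lift quasi-generic points to joinings under a specification hypothesis. There the lift must match the given point statistically, whereas an oracle must reproduce every symbol. Yoo \cite{Yoo} describes the generic points in the fibre over \emph{almost every} point for finite-to-one factor codes. We need a criterion that applies to each individual sequence, and to transducers that may lose information.

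\subsection{Our contributions.}

Let $h(X)$ denote the finite-state dimension of $X$ in bits per symbol. For a transducer $T$, let $\alpha_T(x)$ be the probability that its output on a uniformly random input begins with $x$.

\begin{itemize}
\item \textbf{The range of a transducer on normal sequences.}
An infinite sequence $X$ is the output of $T$ on some normal sequence if and only if $-\frac1n\log\alpha_T(X\restr n)\to h(X)$ (Theorem~\ref{thm:range}). In particular, this range depends only on the output distribution of $T$.

\item \textbf{Dimension-sensitive finite-state Ku\v{c}era--G\'acs.}
A sequence $X$ is finite-state reducible to a normal sequence if and only if it is generic for a rational hidden Markov measure $\nu$ and some tail $X'$ of $X$ satisfies $-\frac1n\log\nu(X'\restr n)\to h(\nu)$. In that case, the infimum of the oracle use rates over normal oracles in $\Sigma^\infty$ is $h(X)/\log|\Sigma|$ (Theorem~\ref{thm:KG}).

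\item \textbf{Frequencies do not determine reducibility.}
Changing $O(\sqrt n)$ of the first $n$ bits can destroy reducibility. The resulting sequence can contain every block with positive frequency, and satisfy the invariant of \cite{NST} in all of its finite-state images (Theorem~\ref{thm:example}).

\item \textbf{When frequencies suffice.}
We characterize the rational hidden Markov measures for which every generic point in the support is reducible to a normal sequence, and show that this property is decidable (Theorem~\ref{thm:suffice}).
\end{itemize}

These results rest on a lifting theorem for hidden Markov sources (Theorem~\ref{thm:lift}).

\section{Preliminaries}

\subsection{Notation}

$\Sigma$ and $\Gamma$ denote finite alphabets with at least two letters, $\lambda$ is the empty string, and logarithms are to the base $2$. Positions are numbered from $0$. We write $X[s,t)$ for the string $X[s]\cdots X[t-1]$, and $X\restr n$ for $X[0,n)$. A \emph{tail} of $X$ is a sequence $X[s,\infty)$. The number of possibly overlapping occurrences of $w$ in $x$ is $\#(w,x)$.

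A string $x$ of length $n\ge L$ has $n-L+1$ \emph{windows} $x[i,i+L)$. We write $P_L(x)$ for their empirical distribution and $H_L(x)$ for its Shannon entropy. For a measure $\nu$ on $\Gamma^\infty$, $\nu(w)$ is the measure of the set of sequences that begin with $w$. If $\nu$ is a stationary probability measure, $H_L(\nu)$ is the entropy of its marginal on $\Gamma^L$. Its entropy rate is $h(\nu)=\lim_L H_L(\nu)/L=\inf_L H_L(\nu)/L$.

A sequence $X$ is \emph{generic} for $\nu$ if $\#(w,X\restr n)/n\to\nu(w)$ for every $w$. In that case, for each $w$,
\begin{equation}\label{eq:uniform}
\#(w,X[t,n))=(n-t)\,\nu(w)+o(n)\qquad\text{uniformly in } t\le n.
\end{equation}

\section{Normal sequences and finite-state reductions}

A sequence is \emph{normal} if it is generic for the uniform measure. It is classical that counting only aligned blocks gives the same notion.

\begin{definition}[see \cite{NST}]
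A \emph{transducer} $T=(Q_T,\Sigma,\Gamma,q_0,\delta,\tau)$ consists of a finite set of states $Q_T$, an initial state $q_0$, a transition function $\delta:Q_T\times\Sigma\to Q_T$ and an output function $\tau:Q_T\times\Sigma\to\Gamma^*$. For $N\in\Sigma^\infty$, $T(N)$ is the concatenation of the outputs along the run on $N$. For $X\in\Gamma^\infty$, we write $X\FS N$ if $X=T(N)$ for some $T$. The \emph{oracle use} $u_n$ is the length of the shortest prefix of $N$ on which $T$ outputs at least $n$ letters.
\end{definition}

A \emph{closed class} is a strongly connected set of states that no transition leaves. We use the following form of the Schnorr--Stimm theorem.

\begin{lemma}[{Schnorr and Stimm \cite{SS}; see \cite[Lemmas 4--6]{CO}}]\label{lem:SS}
Let $N$ be normal, and let $q_m$ be the state of $T$ after reading $N\restr m$. The run enters a closed class. Let $\theta$ be the stationary distribution of this class under uniformly random input. Then for every state $q$ of the class and every $w\in\Sigma^*$, the set of $m$ with $q_m=q$ and $N[m,m+|w|)=w$ has density $\theta(q)|\Sigma|^{-|w|}$.
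\end{lemma}

We work with the block entropy form of finite-state dimension. For its equivalence with the gambling definition of \cite{DLLM}, see \cite{BHV,KS}.

\begin{definition}
For $X\in\Gamma^\infty$, let
\[
h(X)=\inf_{L}\ \liminf_{n\to\infty}\frac{H_L(X\restr n)}{L}.
\]
The \emph{finite-state dimension} of $X$ is $h(X)/\log|\Gamma|$. A function $\alpha:\Gamma^*\to[0,1]$ \emph{attains the dimension} of $X$ if
\[
\lim_{n\to\infty}-\frac1n\log\alpha(X\restr n)=h(X).
\]
\end{definition}

If $X$ is generic for $\nu$, then $h(X)=h(\nu)$. In that case, $\nu$ attains the dimension of $X$ exactly when the conclusion of the Shannon--McMillan--Breiman theorem holds at $X$.

\section{A lifting theorem for hidden Markov sources}

\subsection{Sources and their paths}

\begin{definition}
A \emph{source} over $\Gamma$ consists of a finite set of states $Q$, an initial distribution $\iota$ on $Q$, and nonnegative $Q\times Q$ matrices $(M_a)_{a\in\Gamma}$ whose sum is stochastic. It is \emph{rational} if all these numbers are rational, and \emph{irreducible} if $\sum_a M_a$ is irreducible.
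\end{definition}

An \emph{edge} is a triple $(q,a,q')$ with $M_a(q,q')>0$. It has label $a$ and weight $M_a(q,q')$. Let $E$ be the set of edges and $p_*$ the least weight of an edge. A \emph{path} $y$ is a finite or infinite sequence of consecutive edges, and $q_t(y)$ is its state after $t$ edges. The weight $p(y)$ of a finite path is the product of its edge weights. A path with label $x$ is a \emph{lift} of $x$.

For $x=a_1\cdots a_n$, put $M_x=M_{a_1}\cdots M_{a_n}$. The total weight of the lifts of $x$ from $q$ is $\nu_q(x)=\sum_{q'}M_x(q,q')$. This defines a probability measure $\nu_q$ on $\Gamma^\infty$. The \emph{output measure} of the source is $\alpha=\sum_q\iota(q)\nu_q$.

Each closed class $C$ of the source has a stationary distribution $\pi_C$, which is positive on $C$. It induces a stationary ergodic measure $\mu_C$ on paths, whose labels have law $\nu_C=\sum_q\pi_C(q)\nu_q$. A \emph{rational hidden Markov measure} is a measure $\nu_C$ that arises from a rational source.

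We call an infinite path \emph{generic} if, as an element of $E^\infty$, it is generic for some $\mu_C$. By the ergodic theorem for Markov chains, a random path from any state is almost surely generic. We need a finite version of this notion.

\begin{definition}
A path $y$ of length $n\ge1$ is \emph{$k$-good for $C$} if
\[
\bigl|\#(w,y\restr t)-t\,\mu_C(w)\bigr|\le n/k
\]
for all $t\le n$ and all $w\in E^*$ with $1\le|w|\le k$. It is \emph{$k$-good} if it is $k$-good for some closed class.
\end{definition}

All sufficiently long prefixes of a generic path are $k$-good. If $k>|E|$, a path that is $k$-good for $C$ must enter $C$, since some edge $e$ has $\mu_C(e)\ge1/|E|$.

\subsection{The weight of the lifts}

The first part of the next lemma is an inequality of a familiar kind in universal coding (compare \cite{ZL}). The second part gains an exponential factor for the lifts that are not good.

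\begin{lemma}\label{lem:upper}
Fix a source.
\begin{enumerate}
\item For all $L$, all states $q$ and all strings $x$ of length $n\ge L$,
\[
\nu_q(x)\le 2^{-(n-L+1)(H_L(x)-\log|Q|)/L}.
\]
Hence $\liminf_n-\frac1n\log\alpha(X\restr n)\ge h(X)$ for every $X$.
\item For every $k$ there is an $L$ such that, for all $q$ and all $x$ of sufficiently large length $n$, the lifts of $x$ from $q$ that are not $k$-good have total weight at most
\[
2^{-(n-L+1)(H_L(x)+1)/L}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $m=n-L+1$. Let $\varphi\ge1$ be a function on paths of length $L$. For $u\in\Gamma^L$, let $W(u)=\sum_b p(b)\varphi(b)$, where $b$ ranges over the lifts of $u$ from all states. Let $Z=\sum_uW(u)$.

Below, $y$ ranges over the lifts of $x$ from $q$, and $i$ ranges over $0,\dots,m-1$. Fix $j<L$ and cut $y$ at the positions congruent to $j$ modulo $L$. Summing over each incomplete end piece contributes a factor of at most $1$, so
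\[
\sum_y p(y)\prod_{i\equiv j}\varphi(y[i,i+L))\le\prod_{i\equiv j}W(x[i,i+L)).
\]
Combining these $L$ bounds by H\"older's inequality, we get
\begin{equation}\label{eq:holder}
\sum_y p(y)\prod_{i}\varphi(y[i,i+L))^{1/L}\le\prod_iW(x[i,i+L))^{1/L}\le\bigl(Z\,2^{-H_L(x)}\bigr)^{m/L}.
\end{equation}
The last step is Jensen's inequality $\sum_uP(u)\log\frac{W(u)}{P(u)}\le\log Z$ for $P=P_L(x)$. Taking $\varphi=1$ gives $Z=|Q|$, which proves the first part.

For the second part we may assume $k>|E|$. Let $K=(4|Q|)^{4k}$. Choose $L\ge4k^2$ so large that, from every state, the paths of length $L$ that are not $4k$-good have total weight at most $1/K$. Let $\varphi$ be $K$ on these paths and $1$ on the others. Then $Z\le2|Q|$.

Suppose that fewer than $m/(4k)$ windows of $y$ fail to be $4k$-good. We show that $y$ is $k$-good if $n\ge12kL$. A path enters at most one closed class, so the $4k$-good windows are all good for the same $C$. Fix $w$ with $1\le|w|\le k$, and fix $t\le n$. The case $t<L$ is trivial. Otherwise let
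\[
A=\frac1L\sum_{i=0}^{t-L}\#(w,y[i,i+L)).
\]
Each occurrence of $w$ in $y\restr t$ lies in at most $L$ of these windows, and all but $2L$ of the occurrences lie in at least $L-k$. Thus $|A-\#(w,y\restr t)|\le2L+kn/L$. Treating the good windows and the others separately gives $|A-t\mu_C(w)|\le L+\frac n{4k}+\frac n{4k}$. The two errors add up to at most $3L+\frac{3n}{4k}\le\frac nk$, as required.

Therefore, if $y$ is not $k$-good, its product on the left of \eqref{eq:holder} is at least $K^{m/(4kL)}=(4|Q|)^{m/L}$. Dividing \eqref{eq:holder} by this quantity gives the bound.
\end{proof}

In the other direction, a single generic lift forces the total weight of the lifts to be large.

\begin{lemma}\label{lem:lower}
If $y$ is a generic lift of $X$, then uniformly in $t\le n$,
\[
\nu_{q_t(y)}(X[t,n))\ge2^{-h(X)(n-t)-o(n)}.
\]
\end{lemma}

\begin{proof}
Let $y$ be generic for $\mu_C$. Then $X$ is generic for $\nu_C$, and $h(X)=h(\nu_C)$. Fix $L$. For a path $b$ of length $L$ from $s$ to $s'$ with label $u$, let $f(b)=-\log M_u(s,s')$. The $\mu_C$-mean $\bar f$ of $f$ is the conditional entropy of $(u,s')$ given $s$. So $\bar f\le H_L(\nu_C)+\log|Q|$.

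Cut $[t,n)$ at the positions congruent to $j$ modulo $L$. Consider the lifts of $X[t,n)$ that have the same state as $y$ at every cut and agree with $y$ on the incomplete end pieces. Their total weight shows that
\[
-\log\nu_{q_t(y)}(X[t,n))\le2L\log(1/p_*)+\sum_{t\le i\le n-L,\ i\equiv j}f(y[i,i+L)).
\]
By \eqref{eq:uniform} applied to $y$, the average of the right side over $j$ is $(n-t)\bar f/L+o(n)$, uniformly in $t$. Since $L$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Comparing the futures of two lifts}

Lemma~\ref{lem:upper} will give a good lift of each long prefix of $X$. These lifts need not extend one another. Worse, there may be no lift that starts along one of them and ends along another.

We therefore compare their futures. The next lemma says that if two lifts of the same string are both typical in some window, then every continuation available to the second is also available to the first, with comparable weight.

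We use the theorem of Blackwell and Dubins \cite{BD}. Write $\beta(\cdot\mid u)$ for the law under $\beta$ of the remainder of a sequence that begins with $u$. The theorem states that if $\beta\ll\nu$ are probability measures on $\Gamma^\infty$, then for $\beta$-almost every $X$ the total variation distance between $\beta(\cdot\mid X\restr n)$ and $\nu(\cdot\mid X\restr n)$ tends to $0$. Closeness in total variation says nothing about a single continuation of exponentially small probability. The finiteness of $Q$ allows us to turn it into a pointwise inequality.

\begin{lemma}\label{lem:merge}
Let $\calC$ be a nonempty set of closed classes that have the same label measure $\nu_C=\nu$. There are $L$, $c>0$ and a set $G$ of paths of length $L$ inside these classes such that:
\begin{enumerate}
\item $\mu_C(G)>9/10$ for every $C\in\calC$.
\item If $b,b'\in G$ have the same label $u$, $b$ starts at $s$, and $b'$ ends at $s'$, then
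\[
\nu_s(uw)\ge c\,\nu_{s'}(w)\qquad\text{for all } w\in\Gamma^*.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be the average of the $\mu_C$ for $C\in\calC$, and let $\gamma=1/(20|\calC||Q|)$. For a distribution $\rho$ on $Q$, write $\nu_\rho=\sum_q\rho(q)\nu_q$. For nonempty $A\subseteq Q$ and $s'\in Q$, define
\[
\mathcal U_A=\{\nu_\rho:\rho(A)=1\},\qquad\mathcal V_{s'}=\{\nu_\rho:\rho(s')\ge\gamma\}.
\]
These are finitely many sets, each compact in total variation. So there is an $\eta>0$ such that $\mathcal U_A$ and $\mathcal V_{s'}$ intersect whenever their distance is less than $\eta$.

For $u\in\Gamma^L$ with $\nu(u)>0$, let $\rho_u$ be the law under $\mu$ of the state at time $L$, given the label $u$. By the Markov property, $\nu(\cdot\mid u)=\nu_{\rho_u}$. Let $G$ consist of the paths of length $L$ in the classes of $\calC$ whose first state $s$, label $u$ and last state $s'$ satisfy
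\[
\|\nu_s(\cdot\mid u)-\nu(\cdot\mid u)\|_{TV}<\eta\qquad\text{and}\qquad\rho_u(s')\ge\gamma.
\]
The second condition fails with $\mu$-probability at most $|Q|\gamma$. For $s\in C\in\calC$ we have $\nu\ge\pi_C(s)\nu_s$, so $\nu_s\ll\nu$. By the Blackwell--Dubins theorem, the probability that the first condition fails tends to $0$ as $L\to\infty$. For large $L$ we get $1-\mu(G)<1/(10|\calC|)$, which gives the first assertion.

Now take $b,b'$ as in the second assertion, and let $A=\{q:M_u(s,q)>0\}$. Then $\nu_s(\cdot\mid u)\in\mathcal U_A$. Since $b'\in G$, we have $\nu(\cdot\mid u)\in\mathcal V_{s'}$. Since $b\in G$, these two measures are at distance less than $\eta$. Hence $\mathcal U_A$ and $\mathcal V_{s'}$ have a common element, and so $\gamma\,\nu_{s'}\le\sum_{q\in A}\nu_q$. It follows that
\[
\nu_s(uw)=\sum_{q\in A}M_u(s,q)\,\nu_q(w)\ge p_*^L\gamma\,\nu_{s'}(w).\qedhere
\]
\end{proof}

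\subsection{The lifting theorem}

\begin{theorem}\label{thm:lift}
Let $\alpha$ be the output measure of a source, and let $X\in\Gamma^\infty$. Then $X$ has a generic lift starting in the support of $\iota$ if and only if $\alpha$ attains the dimension of $X$.
\end{theorem}

\begin{proof}
If such a lift exists, then $\alpha$ attains the dimension of $X$ by Lemma~\ref{lem:upper}(1) and Lemma~\ref{lem:lower} with $t=0$. Conversely, let $h=h(X)$ and suppose that $\alpha(X\restr n)=2^{-hn+o(n)}$.

\begin{claim}\label{claim:finite}
There is a sequence $\varepsilon_n\to0$ with the following property. For every $k$ and all large $n$, the string $X\restr n$ has a $k$-good lift $y$, starting in the support of $\iota$, such that
\begin{equation}\label{eq:heavy}
\nu_{q_t(y)}(X[t,n))\ge2^{-h(n-t)-\varepsilon_nn}\qquad\text{for all } t\le n.
\end{equation}
\end{claim}

\begin{proof}
Choose a lift $y$ of $X\restr n$ with probability $\iota(q_0(y))\,p(y)/\alpha(X\restr n)$. Take $L$ from Lemma~\ref{lem:upper}(2). Since $H_L(X\restr n)\ge Lh-o(1)$, the probability that $y$ is not $k$-good is at most $2^{-n/L+o(n)}$.

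The probability that $q_t(y)=q$ is at most $\alpha(X\restr t)\,\nu_q(X[t,n))/\alpha(X\restr n)$. So, except with probability $(n+1)|Q|/n^2$, we have
\[
\nu_{q_t(y)}(X[t,n))\ge\frac{\alpha(X\restr n)}{n^2\,\alpha(X\restr t)}\qquad\text{for all } t\le n.
\]
The right side does not depend on $k$, and it equals $2^{-h(n-t)+o(n)}$ uniformly in $t$.
\end{proof}

\begin{claim}\label{claim:generic}
$X$ is generic for one of the measures $\nu_C$.
\end{claim}

\begin{proof}
If $X\restr n$ has a lift that is $k$-good for $C$, then for $1\le\ell\le k$ and $u\in\Gamma^\ell$,
\begin{equation}\label{eq:labels}
|\#(u,X\restr n)-n\,\nu_C(u)|\le|E|^\ell\,n/k.
\end{equation}
By Claim~\ref{claim:finite}, the distance from $P_\ell(X\restr n)$ to the finite set of marginals of the $\nu_C$ therefore tends to $0$. The distance between $P_\ell(X\restr n)$ and $P_\ell(X\restr(n+1))$ also tends to $0$. So $P_\ell(X\restr n)$ converges to the marginal of some $\nu_C$. One class $C$ works for infinitely many $\ell$, and hence for all $\ell$.
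\end{proof}

Let $\nu$ be the measure given by Claim~\ref{claim:generic}, so that $h=h(\nu)$. Apply Lemma~\ref{lem:merge} to $\calC=\{C:\nu_C=\nu\}$ to get $L$, $c$ and $G$. Call a position $i\le|y|-L$ of a path $y$ \emph{exceptional} if $y[i,i+L)\notin G$. By \eqref{eq:labels} and Lemma~\ref{lem:merge}(1), we can fix $k_*>|E|$ so large that:
\begin{itemize}
\item for large $n$, every $k_*$-good lift of $X\restr n$ is $k_*$-good for a class in $\calC$;
\item a path of length $m$ that is $k_*$-good for a class in $\calC$ has fewer than $m/10$ exceptional positions.
\end{itemize}

\textbf{Construction.} We build the lift in stages. At stage $j$, put $n=2^j$. The stage begins with a lift $y_j$ of $X\restr2n$, starting in the support of $\iota$, that satisfies the invariant
\begin{equation}\label{eq:inv}
y_j\text{ has fewer than } n/2\text{ exceptional positions in }[n,2n-L].
\end{equation}
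We start at a sufficiently large stage $j_0$, where Claim~\ref{claim:finite} with $k=k_*$ provides such a lift.

Let $y'$ be a $k_*$-good lift of $X\restr4n$ given by Claim~\ref{claim:finite}. It has fewer than $4n/10$ exceptional positions. Since $n\ge10L$, some position $t=t_j\in[n,2n-L]$ is exceptional for neither $y_j$ nor $y'$. Let $s=q_t(y_j)$, which lies in a class of $\calC$. Lemma~\ref{lem:merge}(2) and \eqref{eq:heavy} give
\begin{equation}\label{eq:future}
\nu_s(X[t,4n))\ge c\,\nu_{q_{t+L}(y')}(X[t+L,4n))\ge c\,2^{-h(4n-t)-4n\varepsilon_{4n}}.
\end{equation}
The error term here does not depend on the earlier stages, so errors do not accumulate.

Fix any $k$, and let $L'$ be the length given by Lemma~\ref{lem:upper}(2). By \eqref{eq:uniform}, $H_{L'}(X[t,4n))$ tends to $H_{L'}(\nu)\ge L'h$, uniformly in $t\le2n$. Hence the lifts of $X[t,4n)$ from $s$ that are not $k$-good have total weight at most
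\[
2^{-h(4n-t)-2n/L'+o(n)}.
\]
This is smaller than the bound in \eqref{eq:future} once $n$ passes a threshold that is independent of $s$ and $t$. So, if $j_0$ is large enough, there is a sequence $k_j\to\infty$ with $k_j\ge k_*$ such that $X[t,4n)$ has a $k_j$-good lift $\xi_j$ from $s$. This lift is good for the class containing $s$.

Define $y_{j+1}=(y_j\restr t_j)\cdot\xi_j$. Every window of $y_{j+1}$ that starts in $[2n,4n-L]$ is a window of $\xi_j$. Since $|\xi_j|\le3n$, fewer than $3n/10$ of these positions are exceptional. So \eqref{eq:inv} holds at stage $j+1$.

\textbf{Verification.} The positions $t_j$ increase to infinity, so the paths $y_j$ converge to a lift $y$ of $X$. The segment $y[t_j,t_{j+1})$ is a prefix of $\xi_j$. All the $\xi_j$ lie in one closed class $C$, because each starts at a state of the previous one. Fix a nonempty $w\in E^*$. For $t_j\le t\le t_{j+1}$, the definition of goodness gives
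\[
|\#(w,y\restr t)-t\,\mu_C(w)|\le O(1)+\sum_{i=j_0}^{j}\Bigl(\frac{3\cdot2^i}{k_i}+|w|\Bigr)=o(2^j)=o(t).
\]
Thus $y$ is generic for $\mu_C$.
\end{proof}

\section{Finite-state dimension and finite-state reductions}

\subsection{From transducers to sources}

A transducer may output several letters in one step, or none, while a source outputs exactly one. We convert the former into the latter essentially as Carton and Orduna do \cite{CO}.

Call a state of $T$ \emph{dead} if no input produces any output from it. In this subsection, $T$ has no dead states. Let $D$ be the greatest length of an output $\tau(q,a)$.

The states of the source $S_T$ are the pairs $(q,v)$ with $q\in Q_T$ and $v\in\Gamma^{<D}$, where $v$ is output waiting to be emitted. The initial state is $(q_0,\lambda)$. There are two kinds of \emph{moves}.
\begin{itemize}
\item From $(q,av)$, one move reads $\lambda$, emits $a$, and goes to $(q,v)$.
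\item From $(q,\lambda)$, there is a move for each input string $\omega$ on which $T$, started at $q$, produces its first output at the last letter. If this output is $av$ and $T$ ends in $q'$, the move reads $\omega$, emits $a$, and goes to $(q',v)$.
\end{itemize}
A move that reads $\omega$ has probability $|\Sigma|^{-|\omega|}$. Let $M_a(s,s')$ be the total probability of the moves from $s$ to $s'$ that emit $a$.

As no state is dead, the waiting time for an output on random input has an exponentially decreasing tail. So $\sum_aM_a$ is stochastic. The entries are absorption probabilities of a finite Markov chain with rational transitions, so they are rational. The output measure of $S_T$ is $\alpha_T$.

An input $N$ with infinite output splits uniquely into moves, and thus determines a lift $y(N)$ of $T(N)$. If $N$ is uniformly random, then $y(N)$ is the random path of $S_T$.

\begin{lemma}\label{lem:transfer}
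Let $T$ have no dead states.
\begin{enumerate}
\item If $N$ is normal and $T(N)$ is infinite, then $y(N)$ is generic.
\item Every generic path of $S_T$ from $(q_0,\lambda)$ equals $y(N)$ for some normal $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part is a version for paths of \cite[Theorem 1]{CO}. Fix $\ell$. For $b\in E^\ell$, $q\in Q_T$ and $Y\in\Sigma^\infty$, consider the path obtained by running $T$ from $q$ on $Y$. Let $F_b(q,Y)$ be the number of $j\in\{1,\dots,|\tau(q,Y[0])|\}$ such that $b$ immediately follows the first $j$ edges of this path. If $T$ outputs $n$ letters on $N\restr m$, then with $q_i$ as in Lemma~\ref{lem:SS},
\[
\#(b,y(N)\restr n)=\sum_{i<m}F_b(q_i,N[i,\infty))+O(1).
\]
Take $\theta$ from Lemma~\ref{lem:SS}. Let $\bar F_b$ and $\bar\tau>0$ be the means of $F_b(q,Y)$ and $|\tau(q,Y[0])|$ when $q$ has law $\theta$ and $Y$ is independent and uniform.

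The function $F_b$ is an increasing limit of functions that depend on finitely many letters of $Y$. By Lemma~\ref{lem:SS}, its averages along $N$ have lower limit at least $\bar F_b$. On inputs with infinite output, $\sum_bF_b(q,Y)=|\tau(q,Y[0])|$. The averages of this sum along $N$ converge to $\bar\tau=\sum_b\bar F_b$. Hence the averages of each $F_b$ converge to $\bar F_b$, and $b$ has frequency $\bar F_b/\bar\tau$ in $y(N)$.

These frequencies depend only on the closed class of $T$ that $N$ enters. A random input enters that class with positive probability, and almost surely it is normal and has a generic path. So $y(N)$ is generic.

For the second part, let $y$ be generic for $\mu_C$. Independently for each $i$, choose one of the moves that make up the edge $y[i]$, with probability proportional to the probability of the move. Let $\omega_i$ be the string it reads. Any $D$ consecutive moves read at least one letter. So $N=\omega_0\omega_1\cdots$ is infinite, and $y(N)=y$. We show that $N$ is almost surely normal.

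Fix a nonempty $w\in\Sigma^*$, and let $r=D|w|$. Let $J_i$ be the number of occurrences of $w$ in $N$ that start inside $\omega_i$. Then $J_i$ is determined by $\omega_i,\dots,\omega_{i+r}$. Since $J_i\le|\omega_i|$, the variances of the $J_i$ are bounded. The strong law of large numbers, applied in each residue class modulo $r+1$, gives $\sum_{i<n}(J_i-\mathbb EJ_i)=o(n)$ almost surely.

Now $\mathbb EJ_i$ is a fixed function of $y[i,i+r+1)$. As $y$ is generic, $\frac1n\sum_{i<n}J_i$ converges almost surely to a constant $c_w$ that depends only on $C$ and $w$. In the same way, $\frac1n\sum_{i<n}|\omega_i|$ converges almost surely to a constant $c'\ge1/D$ that depends only on $C$. So $w$ has frequency $c_w/c'$ in $N$.

To identify this ratio, take a uniformly random input. Its path is generic for $\mu_C$ with positive probability, and given the path, its moves are distributed exactly as above. This input is almost surely normal, so $c_w/c'=|\Sigma|^{-|w|}$.
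\end{proof}

\subsection{The range of a transducer on normal sequences}

\begin{theorem}\label{thm:range}
Let $T$ be any transducer and let $X\in\Gamma^\infty$. Then $X=T(N)$ for some normal $N$ if and only if $\alpha_T$ attains the dimension of $X$.
\end{theorem}

\begin{proof}
Let every transition from a dead state output a new letter $\bot\notin\Gamma$. This leaves $h(X)$, the values of $\alpha_T$ on $\Gamma^*$, and the set of inputs with output $X$ unchanged. So we may assume that $T$ has no dead states. By Lemma~\ref{lem:transfer}, $X$ has a normal preimage if and only if it has a generic lift in $S_T$ from $(q_0,\lambda)$. Now apply Theorem~\ref{thm:lift}.
\end{proof}

The criterion mentions $T$ only through $\alpha_T$. This gives the following corollary, whose second statement follows by comparison with the identity transducer.

\begin{corollary}
Two transducers with $\alpha_T=\alpha_{T'}$ produce the same infinite sequences from normal inputs, even if their input alphabets differ. If $\alpha_T$ is the uniform measure, then $T$ maps the normal sequences \emph{onto} the normal sequences.
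\end{corollary}

\subsection{Dimension-sensitive finite-state Ku\v{c}era--G\'acs}

Doty and Moser \cite{DM} characterized finite-state dimension by decompression from arbitrary finite inputs. Here the input must be a single normal sequence. Theorem~\ref{thm:range} reduces this task to sampling: it suffices to build a transducer that generates the correct distribution from few random letters.

\begin{theorem}\label{thm:KG}
For every $X\in\Gamma^\infty$ and every alphabet $\Sigma$ with $|\Sigma|\ge2$, the following are equivalent.
\begin{enumerate}
\item $X\FS N$ for some normal $N\in\Sigma^\infty$.
\item The output measure of some rational source attains the dimension of $X$.
\item $X$ is generic for a rational hidden Markov measure $\nu$, and some tail $X'$ of $X$ satisfies $-\frac1n\log\nu(X'\restr n)\to h(\nu)$.
\end{enumerate}
If these hold, then every reduction of $X$ to a normal sequence in $\Sigma^\infty$ has $\liminf_nu_n/n\ge h(X)/\log|\Sigma|$. Moreover, for every $\varepsilon>0$ there is one with $\lim_nu_n/n\le h(X)/\log|\Sigma|+\varepsilon$.
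\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$. Let $X=T(N)$. The run on $N$ visits no dead state, so we may let the transitions from dead states output a letter of $\Gamma$. Then $S_T$ is a rational source over $\Gamma$, and Theorem~\ref{thm:range} applies.

$(2)\Rightarrow(3)$. By Theorem~\ref{thm:lift}, $X$ has a lift that is generic for some $\mu_C$. So $X$ is generic for $\nu_C$, and some tail of the lift lies in $C$. Apply Theorem~\ref{thm:lift} to the label of this tail, with initial distribution $\pi_C$.

$(3)\Rightarrow(1)$. Take an irreducible rational source with stationary distribution $\pi$ and stationary output measure $\nu$. By Theorem~\ref{thm:lift} with $\iota=\pi$, the tail $X'$ has a generic lift from some state $s$. By the same theorem with $\iota$ concentrated at $s$, the measure $\nu_s$ attains the dimension of $X'$.

We recall the sampler of Knuth and Yao \cite{KY}. Let $d=|\Sigma|$, and let $(p_i)$ be a rational distribution on a finite set, with entropy $H$. If some $p_i=1$, the sampler reads one letter and returns $i$. Otherwise it descends a $d$-ary tree in which the number of leaves labelled $i$ at depth $j$ is the $j$th $d$-ary digit of $p_i$. There are $\sum_i\{d^jp_i\}$ internal nodes at depth $j$, where braces denote the fractional part. The vector $(\{d^jp_i\})_i$ is eventually periodic in $j$, so a finite automaton can follow the tree. The expected number of letters read is
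\[
\sum_{j\ge0}d^{-j}\sum_i\{d^jp_i\}\le\sum_i\sum_{j\ge0}\min(p_i,d^{-j})\le\frac H{\log d}+3.
\]

Let $L>|Q|$ be prime. The transducer $T_L$ starts at $s$ and works in rounds. In a round from $q$, it samples $(u,q')\in\Gamma^L\times Q$ with probability $M_u(q,q')$, outputs $u$, and moves to $q'$. Then $\alpha_{T_L}=\nu_s$. By Theorem~\ref{thm:range}, $X'=T_L(N)$ for some normal $N$. To obtain $X$, put one more letter in front of $N$, and add a new initial state that reads it and outputs the missing prefix.

\textbf{Oracle use.} Since $L$ is coprime to the period of the source, $(\sum_aM_a)^L$ is irreducible. So the reachable part of $T_L$ is strongly connected. By Lemma~\ref{lem:SS}, $u_n/n$ has the same limit on all normal inputs, and we may compute this limit on a random input. By the ergodic theorem it is $1/L$ times the mean number of letters read in a round, when $q$ has law $\pi$. The conditional entropy of $(u,q')$ given $q$ is at most $H_L(\nu)+\log|Q|$. Therefore
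\[
\lim_{n\to\infty}\frac{u_n}n\le\frac1L\left(\frac{H_L(\nu)+\log|Q|}{\log d}+3\right),
\]
which tends to $h(X)/\log d$ as $L\to\infty$.

For the lower bound, any reduction $X=T(N)$ satisfies $\alpha_T(X\restr n)\ge d^{-u_n}$. If $N$ is normal, Theorem~\ref{thm:range} gives $\liminf_nu_n/n\ge h(X)/\log d$.
\end{proof}

Conditions (2) and (3) do not mention $\Sigma$. We therefore call $X$ \emph{reducible} if it is finite-state reducible to a normal sequence over some, or equivalently every, alphabet.

\section{Block frequencies and finite-state reductions}

\subsection{Frequencies do not determine reducibility}

We show that the second requirement in Theorem~\ref{thm:KG}(3) cannot be dropped. For a binary sequence or string $Y$, define $\partial Y$ by $(\partial Y)[i]=Y[i]\oplus Y[i+1]$. This map identifies $Y$ with its complement, and is a standard example of a factor map under which one measure has two ergodic lifts (see \cite{Yoo}). We build a sequence whose preimages keep switching between the two.

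\begin{theorem}\label{thm:example}
There are $X_0,X\in\{0,1\}^\infty$ with the following properties.
\begin{enumerate}
\item $X_0\restr n$ and $X\restr n$ differ in $O(\sqrt n)$ positions, and both sequences are generic for the same rational hidden Markov measure, which has full support.
\item $X_0$ is reducible, but $X$ is not.
\item Every sequence that is finite-state reducible to $X$ has limiting block frequencies.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N\in\{0,1\}^\infty$ be uniformly random, and put $U[i]=N[2i]\cdot N[2i+1]$. The bits of $U$ are independent, and each is $1$ with probability $1/4$. Let $\beta$ be the law of $U$. Define
\[
V=0^11^10^21^20^31^3\cdots,\qquad Y=U\oplus V,\qquad X_0=\partial U,\qquad X=\partial Y,
\]
where $\oplus$ acts bitwise. We show that the three properties hold almost surely.

Let $\nu$ be the law of $X_0$. It is the stationary output measure of a rational source with two states, the state being the current bit of $U$. If $x=\partial y$ and $\bar y$ is the complement of $y$, then
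\begin{equation}\label{eq:xor}
\nu(x)=\beta(y)+\beta(\bar y)>0.
\end{equation}
As $\partial$ is two-to-one, $h(\nu)=h(\beta)=2-\frac34\log3$. Almost surely $X_0$ is generic for $\nu$. Since $X=X_0\oplus\partial V$, the first property follows.

Almost surely $N$ is normal, so $X_0$ is reducible. Also, almost surely the frequency of ones in $Y$ is $1/2$. By \eqref{eq:xor}, every tail $X'$ of $X$ then satisfies
\[
-\frac1n\log\nu(X'\restr n)\longrightarrow\frac12\log\frac{16}3=2-\frac12\log3>h(\nu).
\]
By Theorem~\ref{thm:KG}, $X$ is not reducible.

For the third property, note that a finite-state image of $X$ is a finite-state image of $Y$, and so is its sequence of windows of any fixed length. Up to renaming there are countably many transducers. It therefore suffices to fix one, and to show that its output on $Y$, if infinite, almost surely has limiting letter frequencies.

Almost surely $Y$ contains every string, including one that sends every state into a closed class. So the run enters a closed class $C$. For a transition $e$ of $C$, let $\theta_p(e)>0$ be its stationary frequency when the input bits are independent with bias $p$. The sequence $Y$ consists of stretches of lengths $1,1,2,2,\dots$, with biases alternating between $1/4$ and $3/4$. In a stretch of length $m$ and bias $p$ that starts in $C$, the conditional expectation of the number of uses of $e$ is $m\theta_p(e)+o(m)$.

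The deviations of these counts from their conditional expectations form a martingale difference sequence whose $j$th term is bounded by $j$. By Azuma's inequality and the Borel--Cantelli lemma, the first $j$ deviations almost surely add up to $o(j^2)$. The first $j$ stretches have total length $\Theta(j^2)$. So each transition $e$ of $C$ has the positive frequency $(\theta_{1/4}(e)+\theta_{3/4}(e))/2$.

If the output is infinite, some transition of $C$ has nonempty output. Then the output length per input bit has a positive limit, and the count of each output letter per input bit has a limit. Their ratios converge.
\end{proof}

\subsection{When frequencies suffice}

Fix an irreducible rational source with stationary output measure $\nu$, and put $h=h(\nu)$. Call $X$ \emph{admissible} if it is generic for $\nu$ and $\nu(X\restr n)>0$ for all $n$.

In the example above, a typical sequence can be lifted from either state, but from the wrong state the lifts are exponentially too light. The next theorem shows that this is the only obstruction.

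\begin{theorem}\label{thm:suffice}
The following are equivalent, and it is decidable from the source whether they hold.
\begin{enumerate}
\item Every admissible sequence is reducible.
\item For every state $q$ and $\nu$-almost every $X$, either $\nu_q(X\restr n)=0$ for some $n$, or $-\frac1n\log\nu_q(X\restr n)\to h$.
\end{enumerate}
\end{theorem}

The proof uses a form of the structure theory of transition classes, due to Allahbakhshi and Quas \cite{AQ} and Allahbakhshi, Hong and Jung \cite{AHJ}. We include a proof of the form we need. Let $R_v\subseteq Q\times Q$ be the support of $M_v$. Note that $R_v\neq\emptyset$ exactly when $\nu(v)>0$.

\begin{lemma}\label{lem:threads}
There are a nonempty string $z$, an integer $r\ge1$, and nonempty sets $A_i,B_i\subseteq Q$ with $R_z=\bigcup_{i=1}^rA_i\times B_i$, such that for every $v$ with $\nu(zvz)>0$, the relation
\[
\Pi_v=\{(i,j):R_v\cap(B_i\times A_j)\ne\emptyset\}
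\]
is a permutation of $\{1,\dots,r\}$.
\end{lemma}

\begin{proof}
The \emph{rank} of a relation is the least number of product sets whose union it is. Among nonempty strings $z$ with $R_z\ne\emptyset$, choose one for which $R_z$ has the least rank $r$. Write $R_z=\bigcup_{i=1}^rA_i\times B_i$. Then
\[
R_{zvz}=\bigcup_{(i,j)\in\Pi_v}A_i\times B_j\qquad\text{and}\qquad\Pi_{vzv'}=\Pi_v\Pi_{v'}.
\]
By the choice of $z$, every nonempty $\Pi_v$ has rank $r$. So it cannot be covered by fewer than $r$ rows and columns, and by K\H{o}nig's theorem it contains a permutation. The nonempty $\Pi_v$ therefore form a finite semigroup, in which a product has at least as many pairs as either factor.

Take an element with the greatest number of pairs, and let $e$ be an idempotent power of it. Then $e$ also has the greatest number of pairs. It is transitive and contains a permutation, so it contains the identity. Its rows are distinct, since its rank is $r$.

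Suppose that $(i,j)\in e$ with $i\ne j$. Then row $j$ of $e$ is a proper subset of row $i$. By irreducibility, some element $g$ of the semigroup contains $(j,i)$. Let $\sigma$ be a permutation contained in $ge$. Then $ege\supseteq e\sigma$, and maximality gives $ege=e\sigma$. So row $j$ of $ege$ has the same size as row $j$ of $e$. But it contains row $i$ of $e$, which is a contradiction.

Hence $e$ is the identity. Every nonempty $\Pi_v$ thus has at most $r$ pairs, and so it is a permutation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suffice}]
Take $z$ from Lemma~\ref{lem:threads}. Consider a sequence written as $zv_1zv_2z\cdots$, with $\nu(zv_kz)>0$ for all $k$. A \emph{thread} is a sequence $i_0,i_1,\dots$ with $(i_{k-1},i_k)\in\Pi_{v_k}$ for all $k$. It assigns an index to each displayed copy of $z$. There are exactly $r$ threads, and each is determined by any one of its indices. Every lift follows some thread, in the sense that it passes from $A_{i_k}$ to $B_{i_k}$ on the corresponding copy of $z$. Conversely, each thread is followed by a lift from every state of $A_{i_0}$.

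\medskip
$(2)\Rightarrow(1)$. Let $X$ be admissible. Call a state \emph{alive at time $t$} if $X[t,\infty)$ has a lift from it. By compactness, some state is alive at time $0$. The string $z$ occurs infinitely often in $X$. So, by the preceding paragraph, if $z$ occurs at position $t$, then every state from which $z$ has a lift is alive at time $t$.

Fix $\varepsilon>0$. Call $u\in\Gamma^{L+\ell}$ \emph{regular} if $z$ occurs within its last $\ell$ letters, and every $q$ satisfies $\nu_q(u)=0$ or $\nu_q(u)\ge2^{-(h+\varepsilon)L}$. By ergodicity and (2), we can choose $\ell$ and then $L$ so that the regular strings have total measure greater than $1-\varepsilon$.

Let $q$ be alive at time $t$, and consider the lifts of $X[t,t+L)$ from $q$ that end in a state alive at time $t+L$. Their total weight is always at least $p_*^L$. Suppose that $u=X[t,t+L+\ell)$ is regular. Every lift of $u$ reads $z$ after its first $L$ edges, so its state after those edges is alive. The total weight is then at least $\nu_q(u)\ge2^{-(h+\varepsilon)L}$.

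For large $n$, at most $\varepsilon n$ positions $t<n$ start a window that is not regular. Some residue class modulo $L$ contains at most $\varepsilon n/L$ of them. Cutting $X$ along that class and multiplying the bounds, we get
\[
-\log\nu(X\restr n)\le(h+\varepsilon)n+\varepsilon n\log(1/p_*)+O(L).
\]
As $\varepsilon$ is arbitrary, this bound and Lemma~\ref{lem:upper}(1) show that $\nu$ attains the dimension of $X$. So $X$ is reducible by Theorem~\ref{thm:KG}.

\medskip
$(1)\Rightarrow(2)$. Suppose that (2) fails for $q$. Almost every sequence is generic for $\nu$. So, by Lemma~\ref{lem:upper}(1), there is a generic $X^+$ with $\nu_q(X^+\restr n)>0$ for all $n$ and $\limsup_n-\frac1n\log\nu_q(X^+\restr n)>h$.

Write $X^+=xzY$. Some lift of $xz$ from $q$ begins its copy of $z$ in a set $A_j$. Thus every $s\in B_j$ is reached from $q$ by a lift of $xz$, and $\nu_q(xz\,(Y\restr m))\ge p_*^{|xz|}\nu_s(Y\restr m)$. Hence there is a $\gamma>0$ such that, for infinitely many $m$,
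\begin{equation}\label{eq:light}
\nu_s(Y\restr m)\le2^{-(h+\gamma)m}\qquad\text{for all } s\in B_j.
\end{equation}

We steer each thread in turn to the index $j$, and then copy a long prefix of $Y$. By irreducibility, for each $i$ we can fix a string $v^{(i)}$ with $(i,j)\in\Pi_{v^{(i)}}$. Define
\[
X=z\,v_1\,z\,w_1\,z\,v_2\,z\,w_2\,z\cdots
\]
in stages. At stage $k$, choose $v_k$ among the $v^{(i)}$ so that the thread with first index $1+(k\bmod r)$ has index $j$ at the copy of $z$ just before $w_k$. Let $t_k$ be the position at which $w_k$ starts. Choose $m_k\ge t_k$ satisfying \eqref{eq:light}. Then choose $w_k$ so that $|w_k|\ge m_k$ and $w_kz$ is a prefix of $Y$.

The string $zw_kz$ occurs in $X^+$, so it has positive measure. Hence the threads continue through every stage, and $X$ has a lift. Also, $X$ consists of prefixes of the generic sequence $Y$ whose lengths tend to infinity, separated by strings of bounded length. So $X$ is admissible.

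Suppose that $X$ is reducible. By Theorems~\ref{thm:KG} and~\ref{thm:lift}, some tail of $X$ has a generic lift in our source. This lift eventually follows one of the threads. So for infinitely many $k$, its state $s$ at position $t_k$ of $X$ lies in $B_j$. Since $m_k\ge t_k$, Lemma~\ref{lem:lower} gives $\nu_s(Y\restr m_k)\ge2^{-hm_k-o(m_k)}$. This contradicts \eqref{eq:light}.

\medskip
\textbf{Decidability.} Darwin and Kiefer \cite[Theorem 17]{DK} prove the following. Given a rational source and two initial distributions, with output measures $\alpha_1$ and $\alpha_2$, one can compute the $\alpha_2$-probability that $\frac1n\log\frac{\alpha_1(X\restr n)}{\alpha_2(X\restr n)}$ tends to $0$, and the $\alpha_2$-probability that it tends to $-\infty$. Both are obtained exactly, as rational numbers.

Take $\alpha_1=\nu_q$ and $\alpha_2=\nu$. A nonzero value of $\nu_q(X\restr n)$ is at least $p_*^n$, so the limit is $-\infty$ exactly when $\nu_q(X\restr n)=0$ for some $n$. By the Shannon--McMillan--Breiman theorem for $\nu$, condition (2) says that the two probabilities add up to $1$ for every $q$.
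\end{proof}

\section{Open Problems}

\begin{itemize}
\item Does Theorem~\ref{thm:range} have a polynomial-time analogue? That is, if $X$ is polynomial-time random with respect to $\alpha_T$, is $X=T(R)$ for some polynomial-time random $R$?
\item For which reducible sequences does a single transducer achieve the oracle use rate $h(X)/\log|\Sigma|$ of Theorem~\ref{thm:KG}?
\end{itemize}

\end{document}
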